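# A Short Proof of Asymptotic Normality in Additive Models with Homogeneous Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Härdle, Kim and Tripathi estimate a homogeneous component of an additive regression by averaging local linear fits. Their main theorem states that the estimator is asymptotically normal. As printed, it has incorrect constants and omits some necessary restrictions. I give a short proof of the corrected theorem. The assumptions are independent sampling, bounded regressors, twice continuously differentiable components, a nondegenerate design whose smoothing windows hold many more than log n observations, and a Lindeberg condition. The only nontrivial probabilistic tools are Bernstein's inequality and Lindeberg's theorem. Examples show that the printed statement fails without the corrections.

## 1 Introduction

Economic theory often predicts that a function is homogeneous without predicting its form. Homogeneity of known degree removes one argument from a nonparametric problem (Tripathi and Kim, 2003), and additivity removes more. Härdle, Kim and Tripathi (2001), henceforth HKT, impose both restrictions in the model

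$$Y=f_1(X)+f_2(Z)+\varepsilon,\qquad X\in\mathbb R^d,\ Z\in\mathbb R^s, \tag{1.1}$$

where $f_k$ is homogeneous of degree $\alpha_k$. They compute local linear fits and then apply the marginal integration of Newey (1994), Tjøstheim and Auestad (1994), and Linton and Nielsen (1995). Their main result, Theorem 3, gives the limit distribution of this estimator. Its proof imports two approximation lemmas from Yang, Härdle and Nielsen (1999).

The proof below rests on one observation. A simple explicit weight reproduces every function in the first component of the model and annihilates every function in the second. Applied to the local regressors, this fact shows that the weight almost solves the normal equations. Applied to the Taylor remainder, it gives the bias. The noise is then a single weighted sum of errors.

The argument never computes the limit of the local design matrix or expands its inverse. It needs no U-statistics, no covariances between pilot estimates, no covering argument and no limit theorem for the pilot. Boundary windows need no separate treatment, and no density is differentiated.

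The printed theorem cannot be proved verbatim, because it is false (Section 4). Theorem 1 keeps its estimator, normalization, smoothness and arbitrary dimensions, with these repairs:

- In the bias and variance, $X_d^{\alpha_1}$ is replaced by its residual after conditional projection on $Z_s^{\alpha_2}$.
- The bias formula carries a remainder, which can be dropped under the usual upper bound on the bandwidths.
- Conditions on the design and on the error tails are made explicit.

Several ingredients are known. Fan, Härdle and Mammen (1998) analyze marginal integration of local linear fits in additive models. Yang, Park, Xue and Härdle (2006) and Zhang and Li (2007) prove asymptotic normality for closely related varying-coefficient estimators, and I claim no priority for the form of the corrected constants. Replacing least squares weights by explicit ones is the equivalent kernel idea (Fan and Gijbels, 1996), and the residual is that of Frisch and Waugh (1933). The treatment of the noise is closest to Lin and Han (2022), who show that the summed weights of a linear smoother estimate a density ratio. What I contribute is the short argument.

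Section 2 defines the estimator and Section 3 states the result. Section 4 applies it to specific designs. The proofs are in the Appendix.

## 2 Estimation

### 2.1 Numeraire Approach and Marginal Integration

Take the last coordinates as numeraires, and put

$$U=\frac{(X_1,\dots,X_{d-1})}{X_d},\quad V=\frac{(Z_1,\dots,Z_{s-1})}{Z_s},\quad A=X_d^{\alpha_1},\quad B=Z_s^{\alpha_2}.$$

With $\beta_k(\cdot)=f_k(\cdot,1)$, model (1.1) becomes

$$Y=A\beta_1(U)+B\beta_2(V)+\varepsilon. \tag{2.1}$$

Write $W=(U,V)$ and $T=(A,B)^\top$. Let $d_1=d-1$ and $d_2=s-1$ be the dimensions of $U$ and $V$. If $f_2$ is unrestricted, (2.1) holds with $B=1$, $V=Z$ and $d_2=s$. The proof uses only (2.1), so it covers both cases.

A local fit at $(u,v)$ estimates $\beta_1(u)$ whatever the value of $v$. Marginal integration averages these fits over $v=V_1,\dots,V_n$.

### 2.2 Two-Step Procedure

Fix $u$. The letter $K$ denotes both a univariate kernel and its products, and $K_h(x)=h^{-k}K(x/h)$ on $\mathbb R^k$. Let $m(v)=EK_{h_2}(V-v)$, and define

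$$\xi=\frac{U-u}{h_1},\qquad \eta(v)=\frac{V-v}{h_2},\qquad a=K_{h_1}(U-u),\qquad b(v)=\frac{K_{h_2}(V-v)}{m(v)},$$

$$r(v)=\big(A,\ B,\ A\xi^\top,\ B\eta(v)^\top\big)^\top .$$

A subscript $i$ refers to observation $i$, and a second subscript $j$ means $v=V_j$. The *window* at $v$ is the set where $ab(v)>0$. Write local means as

$$\langle f\rangle_j=\frac1n\sum_{i=1}^n a_ib_{ij}f_{ij}.$$

The pilot estimate at $(u,V_j)$ is the first coordinate of the vector $t$ minimizing $\langle(Y-r^\top t)^2\rangle_j$. The factor $1/m(V_j)$ does not affect the minimizer. Let $e_1$ be the first unit vector, $S_j=\langle rr^\top\rangle_j$, and $\ell_{ij}=e_1^\top S_j^{-1}r_{ij}$. The HKT estimator is

$$\hat\beta_1^*(u)=\frac1n\sum_{j=1}^n\langle\ell Y\rangle_j,\qquad \hat f_1^*(x)=x_d^{\alpha_1}\hat\beta_1^*(u)\quad\text{at }x=x_d(u,1). \tag{2.2}$$

It exists when every $S_j$ is invertible.

## 3 Asymptotic Theory

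Suppose $W$ has a density $p_W$. Let $\mathcal V=\{p_V>0\}$ and $m_*=\inf_{\mathcal V}m$, and let $p(u'|v)$ be the conditional density of $U$ given $V$. For $w=(u',v)$, put

$$M(w)=p(u'|v)\,E(TT^\top|W=w),\qquad \Omega(w)=p(u'|v)\,E(\varepsilon^2TT^\top|W=w).$$

Write $N=nh_1^{d_1}$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $v$.

**H1.** The observations are i.i.d., $E(\varepsilon|X,Z)=0$, and $\sigma^2=E(\varepsilon^2|X,Z)$ is bounded. The vector $(T,W)$ is bounded. The functions $\beta_1,\beta_2$ are $C^2$ on neighborhoods of the supports of $U,V$.

**H2.** $K$ is a bounded, compactly supported density with mean zero and variance $\mu_2$.

**H3.** For $u'$ near $u$ and all $v\in\mathcal V$, $p(u'|v)\le C$ and $M(u',v)\succeq cI$. For almost every $v\in\mathcal V$, $p_V$ is continuous at $v$, and $M$ and $\Omega$ are continuous at $(u,v)$.

**H4.** For small $h_2$, all $v\in\mathcal V$ and all $(t_0,t)$,

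$$E\big[K_{h_2}(V-v)\{t_0+t^\top\eta(v)\}^2\big]\ge c\,\{m(v)+p_V(v)\}\,(t_0^2+|t|^2).$$

**H5.** $h_1,h_2\to0$ and $Nh_2^{d_2}m_*/\log n\to\infty$.

**H6.** $E[a\varepsilon^21\{\varepsilon^2>\tau N\}]\to0$ for every $\tau>0$.

Conditions H1 and H2 are contained in HKT's A1–A3 and A5, given that the numeraires do not vanish on the support. Condition H3 replaces their rank condition A4 by one of the usual type (compare Lee, Mammen and Park, 2012). As printed, A4 allows $\alpha_1=\alpha_2=0$, in which case every $S_j$ is singular.

Conditions H4 and H5 ensure that the local fits exist. If $p_V$ is bounded above and away from zero on a rectangular support, then H4 holds and $m_*\ge c$. Indeed, the rectangle contains an orthant of every small window, and $K$ has mass on both sides of zero. Proposition 3 treats convex supports, where $p_V$ may vanish at the boundary.

HKT's bandwidth condition A7 implies H5 when $m_*\ge c$. I read its second clause, which is not fully legible in my copy, as $Nh_2^{2d_2}/\log^2n\to\infty$. On that reading $m_*\ge ch_2$ is enough.

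Condition H6 holds if $E(|\varepsilon|^{2+\kappa}|U)$ is bounded for some $\kappa>0$. With no extra moment it still holds at almost every $u$. To see this, put $g_k(u')=p_U(u')E[\varepsilon^21\{\varepsilon^2>k\}|U=u']$ for integers $k$. At a common Lebesgue point of these functions, the upper limit in H6 is at most $g_k(u)$ for each $k$, and $g_k\downarrow0$ almost everywhere.

Define the residual

$$\tilde A=A-B\,\frac{E(AB|W)}{E(B^2|W)}.$$

Let $\mathrm{BIAS}_n$ be the conditional bias of $\hat\beta_1^*(u)$ given all the regressors.

**Theorem 1.** *Under H1–H6, the estimator (2.2) exists with probability tending to one, and the following hold.*

*(i)* $\sqrt N\,\{\hat\beta_1^*(u)-\beta_1(u)-\mathrm{BIAS}_n\}\xrightarrow{d}\mathcal N(0,\Sigma)$, *where*

$$\mathrm{BIAS}_n=\tfrac12\mu_2h_1^2\operatorname{tr}D^2\beta_1(u)+o_p(h_1^2+h_2^2), \tag{3.1}$$

$$\Sigma=\Big(\int_{\mathbb R}K^2\Big)^{d_1}\int_{\mathcal V}\frac{p_V^2(v)}{p_W(u,v)}\,\frac{E\{\tilde A^2\varepsilon^2|W=(u,v)\}}{[E\{\tilde A^2|W=(u,v)\}]^2}\,dv. \tag{3.2}$$

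*(ii)* $\sqrt N\,\{\hat f_1^*(x)-f_1(x)-x_d^{\alpha_1}\mathrm{BIAS}_n\}\xrightarrow{d}\mathcal N(0,x_d^{2\alpha_1}\Sigma)$.

*If $N(h_1^4+h_2^4)=O(1)$, then $\mathrm{BIAS}_n$ may be replaced in both parts by the first term of (3.1).*

HKT's variance is (3.2) with $A$ in place of $\tilde A$. Their bias contains the additional term

$$\tfrac12\mu_2h_2^2\int p_V(v)\,\frac{E\{AB|W=(u,v)\}}{E\{A^2|W=(u,v)\}}\operatorname{tr}D^2\beta_2(v)\,dv,$$

which vanishes when $A$ is replaced by $\tilde A$. So their formulas agree with Theorem 1 when $E(AB|W)=0$.

If $m_*\ge c$ and $d_2\le3$, the choice $h_1=h_2=n^{-1/(d+3)}$ satisfies H5 and gives the rate $n^{-2/(d+3)}$. Exchanging the two components gives the result for $f_2$. Taking $B=1$ and $V=Z$ gives the counterpart of HKT's Corollary 4.

**Corollary 2.** *Suppose only $f_1$ is homogeneous, and H1–H6 hold with $B=1$ and $V=Z$. Then Theorem 1 holds with $\tilde A=X_d^{\alpha_1}-E(X_d^{\alpha_1}|U,Z)$.*

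## 4 Application

Nothing in this section is used in the proof of Theorem 1.

### 4.1 Setup

The design conditions can be checked in terms of the original regressors.

**Proposition 3.** *Let $(X,Z)$ have a continuous positive density on its support, a product of two compact convex sets on which the numeraires are positive. Suppose that $\sigma^2$ is continuous, that $\alpha_1\ne0$, and that $K$ satisfies H2 and is bounded away from zero near the origin. Then H3 and H4 hold at every interior point $u$ of the support of $U$, and $m_*\ge ch_2$.*

For a concrete design, take $d=s=2$ and $\alpha_1=\alpha_2=1$, and let $(U,V,A,B)$ be uniform on $[1,2]^4$. Let $K$ be uniform on $[-1,1]$ and $u=3/2$. Unless stated otherwise, $\beta_1=\beta_2=0$, $h_1=h_2=n^{-1/5}$, and $\varepsilon$ is standard normal and independent of the regressors. The density of $(X,Z)$ is $1/(x_2z_2)$ on its support. This design and the variants below satisfy HKT's A1–A5 and A7.

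### 4.2 Results

**The constants must change.** Here $EA^2=7/3$, $E(AB)=9/4$ and $E\tilde A^2=55/336$. Thus $\Sigma=168/55$, while the printed variance is $3/14$.

The printed value can be refuted without Theorem 1. The estimator is $\sum\omega_iY_i$, where $\sum\omega_iA_i=1$, $\sum\omega_iB_i=0$, and $\omega_i=0$ unless $|U_i-u|\le h_1$. By Cauchy–Schwarz,

$$N\sum_i\omega_i^2\ \ge\ N\Big/\sum_{|U_i-u|\le h_1}(A_i-B_i)^2\ \xrightarrow{p}\ 3 .$$

So $\sqrt N\hat\beta_1^*(u)$ is conditionally normal with variance at least $3-o_p(1)$. As for the bias, with $\beta_2(v)=v^2$ the printed value is $9h_2^2/28$, whereas (3.1) is $o_p(h_2^2)$.

**The bias remainder cannot always be dropped.** Take $\beta_1(u')=(u'-u)^4$ and $h_1=h_2=n^{-1/10}$. The printed bias is zero. The bias step in the Appendix, with $h_1^4$ as normalizer, gives $\mathrm{BIAS}_n=h_1^4\{1/5+o_p(1)\}$. But $\sqrt Nh_1^4\to\infty$.

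**A tail condition is needed.** Put $q=\exp(-1/|U-u|)$. Given the regressors, let $\varepsilon=\pm q^{-1/2}$ with probability $q/2$ each, and $\varepsilon=0$ otherwise. Then $\sigma^2=1$. Yet with probability at least $1-ne^{-1/h_1}\to1$, every error that the estimator uses is zero. The limit is therefore degenerate.

**A condition on the windows is needed.** Make the design uniform on the part of the cube where $B\le1+(V-1)^{7/2}$. Then $\Pr(V\le1+t)=t^{9/2}$. Since $nh_2^{9/2}\to\infty$, some $V_j$ lies below $1+h_2$ with probability tending to one. Since $nh_1h_2^{9/2}\to0$, the windows at all such points are empty with probability tending to one. The estimator then does not exist.

## 5 Conclusion

Under H1–H6, a single approximate identity yields both the least squares weights and the bias of the two-step estimator. It also explains the constants. The weights must annihilate the second component, so the curvature of that component drops out of the leading bias. For the same reason, the variance depends on the part of $X_d^{\alpha_1}$ that $Z_s^{\alpha_2}$ does not explain.

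## Appendix

Put $O=(X,Z)$ and $L=1/(h_1^{d_1}h_2^{d_2}m_*)$. By H5, $L=o(n/\log n)$. For large $n$, H2–H4 give

$$b\le CL,\quad ab\le CL,\quad h_1^{d_1}a\le C,\quad E(a|V)\le C,\quad Eb(v)=1,\quad p_V\le Cm .$$

The last bound is H4 with $t=0$. The vector $r$ is bounded on the windows, and $M$ and $\Omega$ are bounded for $u'$ near $u$.

**Lemma 1 (Concentration).** *Let $F_n$ be nonrandom, with $|F_n|\le CL$ and $E|F_n(O,o)|\le C$ for all $o$. Put $\bar F_n(o)=EF_n(O,o)$. Then*

$$\max_j\Big|\frac1n\sum_iF_n(O_i,O_j)-\bar F_n(O_j)\Big|=o_p(1).$$

*Proof.* Bernstein's inequality states that independent centered variables with $|\zeta_i|\le H$ satisfy

$$\Pr\Big(\big|\textstyle\sum\zeta_i\big|>x\Big)\le2\exp\Big\{-x^2\big/\big(2\textstyle\sum E\zeta_i^2+2Hx/3\big)\Big\}.$$

Given $O_j$, the terms with $i\ne j$ are independent, with size and variance at most $CL$. Their centered sum therefore exceeds $\tau n$ in absolute value with probability at most $2e^{-c_\tau n/L}=o(1/n)$. The term $i=j$ contributes $O(L/n)$ to the average. Now sum the probabilities over $j$. ∎

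Thus, if $f$ is nonrandom and bounded on the windows, $\langle f\rangle_j$ may be replaced by $E[ab(v)f]$ at $v=V_j$, with an error that is $o_p(1)$ uniformly in $j$. In particular, $\max_j\langle1\rangle_j=O_p(1)$.

For $\mathbb R^2$-valued functions $y,y'$ of $(\xi,V)$, the definition of $M$ gives

$$E\big[ab(v)\,(y^\top T)(T^\top y')\big]=E\Big[b(v)\int K(\xi)\,y^\top M(u+h_1\xi,V)\,y'\,d\xi\Big]. \tag{A.1}$$

The explicit weight is

$$\gamma_{ij}=\lambda(V_j)^\top T_i,\qquad \lambda(v)=M(u,v)^{-1}(1,0)^\top .$$

It is bounded, by H1 and H3. Call an array $(x_j)$ *negligible* if $n^{-1}\sum_j|x_j|^2=o_p(1)$.

**Lemma 2 (Reproduction).** *Let $f_{ij}=A_i\varphi(\xi_i)+B_i\psi(V_i,V_j)$, where $\varphi$ and $\psi$ are nonrandom, may depend on $n$, and are bounded by $C$ on the windows. Then $\langle\gamma f\rangle_j-\int K\varphi$ is negligible.*

*Proof.* Use Lemma 1 and then (A.1), with $y=\lambda(v)$ and $y'=(\varphi,\psi)^\top$. Since $\lambda(v)^\top M(u,v)y'=\varphi$, replacing $M(u+h_1\xi,V)$ by $M(u,v)$ turns (A.1) into exactly $\int K\varphi$. The replacement costs at most $C\delta_n(v)$, where

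$$\delta_n(v)=E\Big[b(v)\int K(\xi)\,\|M(u+h_1\xi,V)-M(u,v)\|\,d\xi\Big].$$

By H3, $\delta_n$ is bounded and tends to zero almost everywhere on $\mathcal V$. Hence $E\delta_n(V)^2\to0$, and $(\delta_n(V_j))$ is negligible. ∎

**Lemma 3 (The weights).** *There is a negligible array $(\Delta_j)$ such that, with probability tending to one, every $S_j$ is invertible and $|\ell_{ij}-\gamma_{ij}|\le\Delta_j$ whenever $a_ib_{ij}>0$.*

*Proof.* Split $t=(t_1,t_2,t_3,t_4)$ in the same way as $r$. Then $t^\top r=y^\top T$ with $y=(t_1+t_3^\top\xi,\ t_2+t_4^\top\eta)^\top$. By (A.1) and H2–H4,

$$E[ab\,(t^\top r)^2]\ \ge\ c\,\big\{t_1^2+\mu_2|t_3|^2+E[b\,(t_2+t_4^\top\eta)^2]\big\}\ \ge\ c\,|t|^2 .$$

Lemma 1, applied to the entries of $S_j$, now gives $\max_j\|S_j^{-1}\|\le C$ with probability tending to one.

Pad $\lambda(V_j)$ with zeros to form a vector $\theta_j$ with $\gamma_{ij}=r_{ij}^\top\theta_j$. Then $S_j\theta_j=\langle\gamma r\rangle_j$. Each coordinate of $r$ has the form required in Lemma 2, with $\int K\varphi=1$ for the first and $\int K\varphi=0$ for the others. So $e_1-S_j\theta_j$ is negligible. Since

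$$\ell_{ij}-\gamma_{ij}=r_{ij}^\top S_j^{-1}(e_1-S_j\theta_j),$$

we may take $\Delta_j=C|e_1-S_j\theta_j|$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 3, which depends only on the regressors. Put $R_{ij}=A_i\rho_1(\xi_i)+B_i\rho_2(V_i,V_j)$, where

$$\rho_1(\xi)=\beta_1(u+h_1\xi)-\beta_1(u)-h_1\xi^\top\nabla\beta_1(u),$$

$$\rho_2(v',v)=\beta_2(v')-\beta_2(v)-(v'-v)^\top\nabla\beta_2(v).$$

For fixed $j$, $Y_i-R_{ij}-\varepsilon_i$ is a linear function of $r_{ij}$ with first coefficient $\beta_1(u)$. Since $\langle\ell r\rangle_j=e_1$,

$$\hat\beta_1^*(u)-\beta_1(u)=\frac1n\sum_j\langle\ell R\rangle_j+\frac1n\sum_ia_iw_i\varepsilon_i,\qquad w_i=\frac1n\sum_jb_{ij}\ell_{ij}. \tag{A.2}$$

The first term on the right is $\mathrm{BIAS}_n$.

*Bias.* On the windows, $\rho_1$ and $\rho_2$ are $O(h_1^2+h_2^2)$. By Lemma 3, replacing $\ell$ by $\gamma$ changes the first term by at most

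$$C(h_1^2+h_2^2)\,\frac1n\sum_j\Delta_j\langle1\rangle_j=o_p(h_1^2+h_2^2).$$

Lemma 2, applied to $R/(h_1^2+h_2^2)$, then gives $\mathrm{BIAS}_n=\int K\rho_1+o_p(h_1^2+h_2^2)$. Taylor's formula and $\int K\xi\xi^\top=\mu_2I$ yield (3.1).

*Reduction to independent terms.* Put $\pi_i=n^{-1}\sum_jb_{ij}$ and $\tilde w_i=n^{-1}\sum_jb_{ij}\gamma_{ij}$. Also put $w_i^0=\lambda_n(V_i)^\top T_i$, where

$$\lambda_n(v')=\int_{\mathcal V}K_{h_2}(v'-v)\,\frac{p_V(v)}{m(v)}\,\lambda(v)\,dv .$$

Because $p_V\le Cm$, the function $\lambda_n$ is bounded and Lemma 1 applies with $i$ and $j$ exchanged. It gives $\max_i\pi_i=O_p(1)$ and $\max_i|\tilde w_i-w_i^0|=o_p(1)$. By Cauchy–Schwarz and Lemma 3,

$$\frac1n\sum_ia_i(w_i-\tilde w_i)^2\le\max_i\pi_i\cdot\frac1n\sum_j\Delta_j^2\langle1\rangle_j=o_p(1).$$

Since $n^{-1}\sum a_i=O_p(1)$, it follows that $n^{-1}\sum a_i(w_i-w_i^0)^2=o_p(1)$.

Given the regressors, $\sqrt N\,n^{-1}\sum a_i(w_i-w_i^0)\varepsilon_i$ has mean zero and variance at most $C$ times this last quantity. It is therefore $o_p(1)$. So $\sqrt N$ times the second term of (A.2) equals

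$$n^{-1/2}\sum_i\zeta_i+o_p(1),\qquad \zeta_i=h_1^{d_1/2}a_iw_i^0\varepsilon_i .$$

*Normality.* For each $n$, the $\zeta_i$ are i.i.d. and centered. Lindeberg's theorem gives the limit $\mathcal N(0,\Sigma)$ provided that $E\zeta^2\to\Sigma$ and $E[\zeta^21\{\zeta^2>\tau n\}]\to0$ for every $\tau>0$. The second condition follows from H6, since $\zeta^2\le Ca\varepsilon^2\le Ch_1^{-d_1}\varepsilon^2$.

For the first, let $v'\in\mathcal V$ be a point of continuity of $p_V$ and $\lambda$. Then $p_V(v)/m(v)\to1$ uniformly over $|v-v'|\le Ch_2$, so $\lambda_n(v')\to\lambda(v')$. By H3 and bounded convergence,

$$E\zeta^2=E\int K^2(\xi)\,\lambda_n(V)^\top\Omega(u+h_1\xi,V)\lambda_n(V)\,d\xi\ \to\ \Big(\int_{\mathbb R}K^2\Big)^{d_1}E\big[\lambda(V)^\top\Omega(u,V)\lambda(V)\big].$$

Given $W=(u,v)$, we have

$$\lambda(v)^\top T=\frac{\tilde A}{p(u|v)\,E(\tilde A^2|W)}.$$

Indeed, both sides are linear in $T$, and both have conditional inner product $1/p(u|v)$ with $A$ and $0$ with $B$. So the limit of $E\zeta^2$ is (3.2), which proves (i).

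Multiplying by $x_d^{\alpha_1}$ gives (ii). The last assertion follows from (3.1). ∎

**Proof of Proposition 3.** Use the coordinates $(U,1/X_d)$ and $(V,1/Z_s)$. These changes of variable are diffeomorphisms that send segments to segments. The new density is therefore again continuous and positive on a product of two compact convex sets. Let the intervals $I(u')$ and $J(v)$ be the sections of these sets over $u'$ and $v$. Then $|J|$ is concave on the support of $V$, $p_V\asymp|J|$, and $p(u'|v)\le C$.

The endpoints of the sections are convex or concave functions, so they are continuous at interior points. This gives the continuity in H3. For $u'$ near $u$, $I(u')$ contains a fixed interval $I_0$ of positive length. The functions $x^{-\alpha_1}$ and $1$ are linearly independent on $I_0$, so

$$y^\top M(u',v)y\ \ge\ \frac c{|J(v)|}\int_{J(v)}\int_{I_0}(y_1x^{-\alpha_1}+y_2z^{-\alpha_2})^2\,dx\,dz\ \ge\ c\,|y|^2 .$$

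This proves H3.

Fix a ball $D\subset\mathcal V$ on which $|J|\ge c$, and let $v\in\mathcal V$. Since $m(v)$ is a local average of $p_V$, some $v'$ within $Ch_2$ of $v$ satisfies $p_V(v')\ge\max\{m(v),p_V(v)\}$. For a small fixed $\kappa>0$, consider the ball

$$D'=(1-\kappa-\kappa h_2)\,v+\kappa v'+\kappa h_2D .$$

Its radius is a fixed multiple of $h_2$, and it lies within $C\kappa h_2$ of $v$. On $D'$ we therefore have $K_{h_2}(\cdot-v)\ge ch_2^{-d_2}$, and concavity gives $p_V\ge c\{p_V(v')+h_2\}$. Integrating over $D'$ bounds the left side of H4 below by

$$c\,\{m(v)+p_V(v)+h_2\}\,(t_0^2+|t|^2).$$

This proves H4, and taking $t=0$ gives $m_*\ge ch_2$. ∎
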